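# Threshold estimation of a diffusion observed with Lévy noise: minimax rates and the level effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the level-dependent volatility $\sigma(\cdot)$ of a diffusion whose sum with an independent Lévy process of activity $r$ is observed $n$ times on a fixed interval. At points where $\sigma'\neq0$, no estimator converges faster than $n^{-(4-r)/8}$, even if $\sigma$ is known up to a translation and the noise is a known $r$-stable process. We attain this rate up to logarithms, on intervals covered by the path, for unknown noise and every $0<r\le2$. For this we assume that $\sigma$ is nondecreasing, has at least $18/r$ bounded derivatives, and has slope bounded away from zero on the region of interest. For $r>4/3$ the rate is faster than the Jacod–Reiss minimax rate for a constant volatility. Without the slope condition, for smooth $\sigma$ and symmetric noise with $r<2$, the minimax exponent falls to $(2-r)/4$, and smoothing the thresholded path attains it.

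## 1 Introduction

This paper asks how accurately the volatility of a state variable can be estimated, as a function of its level, from a proxy contaminated by jumps. The proxy $X$ and the state variable $Y$ satisfy

$$X_t=Y_t+J_t,\qquad dY_t=\mu_t\,dt+\sigma(Y_t)\,dW_t,\qquad t\in[0,1],\tag{1.1}$$

where $J$ is a Lévy process independent of the Brownian motion $W$, and $Y_0=J_0=0$. Only $X_{i/n}$, $0\le i\le n$, is observed.

The question comes from Mancini and Renò (2006). They observe that a threshold yields an estimate $\hat Y=X-\hat J$ of the continuous path, to which nonparametric methods can be applied. They also interpret the 7-day Eurodollar rate as nearly the same variable as the 3-month rate, disturbed by liquidity jumps that leave the longer maturity unaffected. Model (1.1) is the simplest formalization of that interpretation. Their consistency theorems concern the coefficient $\sigma(X_t)$, whose argument is observed, and jumps of finite variation. In (1.1) the argument is hidden, because the jumps below the threshold accumulate in $\hat Y$.

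Our main contribution is to determine how far the program of removing the jumps and then smoothing can be taken in (1.1). Let $r$ be the activity index of $J$. The results concern compact intervals that contain the starting point and lie inside the range of $Y$.

1. If $\sigma$ is only assumed to be sufficiently smooth, and $J$ is symmetric with $r<2$, smoothing the thresholded path gives the rate $n^{-(2-r)/4}$ up to logarithms. No estimator has a better exponent.
2. Suppose that a sufficiently smooth $\sigma$ increases with the level, with slope bounded away from zero. This is the *level effect* of short rate models. The minimax rate is then $n^{-(4-r)/8}$ up to logarithms, and no symmetry is needed.

The second exponent has a simple explanation. Over a window of length $\tau$, the undetected jumps displace $\hat Y$ by about $\sqrt{\varepsilon\tau}$, where $\varepsilon=n^{-(2-r)/2}$. The volatility over that window is measured with error $(n\tau)^{-1/2}$, and under the level effect it gives a second reading of the level. The two errors balance at $(\varepsilon/n)^{1/4}=n^{-(4-r)/8}$. The difficulty is that converting volatility into level requires the function we are trying to estimate.

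Without noise, kernel estimation of $\sigma(\cdot)$ goes back to Florens-Zmirou (1993), and the minimax rates approach $n^{-1/2}$ as the smoothness grows (Hoffmann, 1999). With noise and constant $\sigma$, the rate is $n^{-1/2}$ when the law of $J$ is known (Aït-Sahalia and Jacod, 2007). When that law is unknown, Jacod and Reiss (2014) prove that the minimax rate is $n^{-1/2}\vee(n\ln n)^{-(2-r)/2}$. Our lower bound is polynomially larger than theirs for $0<r<4/3$, and it holds with a known law. For $r>4/3$ our upper bound is polynomially smaller than their lower bound: an unknown increasing function is then easier to estimate than an unknown constant. For $r=2$, where $J$ may contain a Brownian motion and a constant $\sigma$ is not identified, the exponent is still $1/4$.

González Cázares and Ivanovs (2021) recover the Brownian part of a Lévy process, up to a linear drift, with exponent $(2-r)/4$, and show that this exponent is sharp for their procedures. The upper bound in item 1 rests on the analogous estimate for $\hat Y$, while our lower bound covers all estimators of $\sigma$. Item 2 exploits the co-movement of the path and its volatility. In general stochastic volatility models, leverage and volatility of volatility are estimated at the rate $n^{-1/4}$ (Wang and Mykland, 2014; Vetter, 2015). Liu (2026) proves that this rate is minimax under Lévy jumps of any index below two. In (1.1) the co-movement is almost perfect, and the rate is faster for every $r<2$.

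We borrow cosines of differenced increments from Jacod and Todorov (2014) and pre-averaging from Jacod et al. (2009). A similar balance between a random walk and white noise appears in Gloter and Jacod (2001). We know of no earlier minimax result for the function $\sigma(\cdot)$ in (1.1).

Section 2 gives the assumptions and Section 3 the lower bound. Section 4 treats the estimator based on $\hat Y$, and Section 5 the estimator that uses the level effect. Section 6 contains concluding remarks. The proofs are in Appendix A.

## 2 Model setup

The pair $(W,J)$ is a Lévy process with independent components with respect to a filtration $(\mathcal F_t)$. The triplet of $J$, for the truncation function $zI_{\{|z|\le1\}}$, is $(b,\varsigma^2,\nu)$. Fix $r\in(0,2]$, an integer $k\ge3$ and a constant $A\ge3$.

**Assumption 2.1**

1. *$\mu$ is progressively measurable and $|\mu_t|\le A^2$.*
2. *$\sigma\in C^k(\mathbb R)$, $A^{-1}\le\sigma\le A$, and the first $k$ derivatives of $\sigma$ are bounded by $A$.*
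3. *$|b|\le A$, and $\varsigma^2+\int(z^2\wedge x^2)\,\nu(dz)\le Ax^{2-r}$ for all $x\in(0,1]$.*

Item 3 forces $\varsigma=0$ unless $r=2$. When $\varsigma=0$, its bound on $\nu$ follows from the condition $\int(|z|^r\wedge1)\nu(dz)\le A$ of Jacod and Reiss (2014). For suitable $A$ it also covers the stable and CGMY processes of index $r$.

Fix a compact interval $K$ of positive length containing $0$, and a margin $d>0$. We write $K^d$ for the set of points within distance $d$ of $K$.

**Assumption 2.2** *(Level effect) $\sigma'\ge0$ on $\mathbb R$, and $\sigma'\ge A^{-1}$ on $K^{3d}$.*

Let $\mathcal P^+$ be the class of models satisfying both assumptions. Let $\mathcal P^{\rm sym}$ be the class satisfying Assumption 2.1 in which $J$ and $-J$ have the same law.

The data are informative only about levels that $Y$ reaches, so we work on the event
$$\mathcal V=\{Y\text{ visits every point of }K^{3d}\text{ during }[0,1]\}.$$
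Under Assumption 2.1 its probability is bounded away from zero, see (A.3).

**Definition 2.3** *A rate $\varrho_n$ is attainable on a class $\mathcal P$ if there are estimators $\hat\sigma_n$ such that*
$$\sup_{P\in\mathcal P}P\Big(\mathcal V\cap\Big\{\sup_{x\in K}|\hat\sigma_n(x)-\sigma(x)|>\varrho_n\Big\}\Big)\to0.$$
*The minimax exponent of $\mathcal P$ is the supremum of the numbers $c$ for which $n^{-c}$ is attainable.*

Our estimators use the observations in pairs, with the following notation.

- $\delta=2/n$ and $t_i=i\delta$ for $0\le i\le\lfloor n/2\rfloor$.
- $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and $D_iX=X_{t_i}-2X_{t_i-\delta/2}+X_{t_{i-1}}$.
- $v=\sqrt\delta\,\ln n$ is the threshold.
- $\chi(x)=v\chi_0(x/v)$, where $\chi_0$ is a fixed smooth odd function with $0\le\chi_0'\le1$, $\chi_0'=1$ on $[-1,1]$, and $\chi_0'=0$ outside $[-2,2]$.
- $\zeta_i=\chi(\Delta_iX)$ and $\hat Y_i=\zeta_1+\dots+\zeta_i$.

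Thus increments below the threshold are kept, and larger ones are clipped smoothly.

## 3 Lower bounds

Let $\sigma$ satisfy item 2 of Assumption 2.1, and put $\sigma_\theta=\sigma(\cdot-\theta)$. Denote by $P^n_\theta$ the law of the observations when $Y$ has volatility $\sigma_\theta(Y_t)$ and drift $\frac12\sigma_\theta\sigma_\theta'(Y_t)$. The law of $J$ is the same for every $\theta$, but it may depend on $n$.

**Theorem 3.1** *Suppose that, for some $c_0,C_1>0$ and some integer $a\ge0$:*

1. *$|\sigma'(y)|\le C_1|y|^a$ for all $y$;*
2. *$\nu(dz)\ge c_0n^{(1+r)/2}\,dz$ on $[n^{-1/2},2n^{-1/2}]$.*

*Put*
$$\rho_{n,a}=n^{-\frac{2-r}4-\frac r{4a+8}}.$$
*Then there is a constant $C=C(A,C_1,c_0,a,r)$ such that, for every $\theta$,*
$$\|P^n_\theta-P^n_0\|_{TV}\le C|\theta|/\rho_{n,a}.\tag{3.1}$$
*If condition 2 holds for all large $n$ and $\sigma'(x)\neq0$, then for every $\eta>0$ there is $c>0$ such that*
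$$\liminf_{n\to\infty}\ \inf_{\hat\sigma_n}\ \sup_{|\theta|\le\rho_{n,a}}P^n_\theta\big(|\hat\sigma_n(x)-\sigma_\theta(x)|\ge c\rho_{n,a}\big)\ge1-\eta.\tag{3.2}$$

**Remark 3.2** Condition 1 always holds with $a=0$, which gives $\rho_{n,0}=n^{-(4-r)/8}$. For $r<2$, condition 2 holds for large $n$ for any fixed process whose Lévy density is at least a positive multiple of $z^{-1-r}$ near $0^+$. Hence even known stable jumps of finite variation rule out the rate $n^{-1/2}$ in a one-parameter family.

**Remark 3.3** Condition 1 with $a\ge1$ says that the level effect vanishes at the starting point. The exponent then decreases to $(2-r)/4$ as $a$ grows. The strictly increasing function $2+\operatorname{sign}(y)e^{-1/y^2}$ satisfies the condition for every $a$. So strict monotonicity cannot replace the bound on the slope in Assumption 2.2.

## 4 Threshold estimation: general volatility

We first regress the squared thresholded increments on $\hat Y$. Let $r<2$, and put
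$$\ell_0=\delta^{\min\{r/2,\,(2-r)/8\}},\qquad N_0=\lfloor\ell_0/(\delta\ln n)\rfloor.$$
For each cell $[l\ell_0,(l+1)\ell_0)\subset K^d$, with $l\in\mathbb Z$, let $\mathcal I_l$ consist of the first $N_0$ indices $i$ for which $\hat Y_{i-1}$ lies in the cell. If there are fewer, take all of them. Let $\tilde\sigma_n$ minimize, to within $\delta$,
$$\max_l\Big|\frac1{N_0}\sum_{i\in\mathcal I_l}\big(\zeta_i^2/\delta-f^2(\hat Y_{i-1})\big)\Big|\tag{4.1}$$
over the functions $f$ that satisfy item 2 of Assumption 2.1.

**Theorem 4.1** *Let $0<r<2$ and $k\ge\max\{3,1/r\}$. For some constant $C$, the estimator $\tilde\sigma_n$ attains the rate $n^{-(2-r)/4}(\ln n)^C$ on $\mathcal P^{\rm sym}$.*

## 5 Threshold estimation: increasing volatility

### 5.1 Reading the level from the volatility

Put $U_i=-\cos(D_iX/\sqrt\delta)$. Its conditional mean is close to $m(Y_{t_{i-1}})$, where
$$m(y)=-\exp\Big(-\frac{\sigma^2(y)+\xi}2\Big),\qquad e^{-\xi/2}=\big|E\exp\big(\mathrm iJ_{\delta/2}/\sqrt\delta\big)\big|^2.\tag{5.1}$$
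The Lévy–Khintchine formula, the inequality $1-\cos x\le2(x^2\wedge1)$ and Assumption 2.1 give $0\le\xi\le4A$. We estimate first the inverse of $m$ and then $\xi$.

Let $\mathcal G$ be the set of $f\in C^k(\mathbb R)$ with $f'\ge1/C_0$ and with derivatives of orders $1,\dots,k$ bounded by $C_0$. For $C_0=C_0(A,k,K,d)$ large enough, every model in $\mathcal P^+$ has a function $g\in\mathcal G$ such that
$$g(m(y))=y,\qquad y\in K^{2d}.$$
Indeed, take $g'=\phi\,(m^{-1})'+1-\phi$, where $\phi$ is a smooth cutoff equal to one on $m(K^{2d})$ and supported in $m(K^{3d})$.

Let $\kappa_0=\lfloor\delta^{-1/2}/4\rfloor$. For $i\ge\kappa_0$, let $\hat U_i$ be the average of $U_{i-\kappa_0+1},\dots,U_i$, and put $\hat U_i=0$ otherwise. Define
$$T_i(f)=f(\hat U_{i-1})+f'(\hat U_{i-1})(U_i-\hat U_{i-1}).$$
This statistic is linear in $f$, and $T_i(g)$ is a noisy measurement of $Y_{t_{i-1}}$.

We compare these measurements with the increments $\zeta_i$ over blocks of $\kappa=\lceil\delta^{r/4-1}\rceil$ steps, each of duration $\tau=\kappa\delta$. Fix $\psi,\tilde\psi\in C_c^\infty((0,1))$, both symmetric about $1/2$, such that
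$$\int\psi\tilde\psi=0,\qquad\int\psi'\tilde\psi'=1,\qquad\int\psi''\tilde\psi''=0.\tag{5.2}$$
Such a pair exists: for any symmetric $\psi\neq0$ the functions $\psi,\psi'',\psi''''$ are linearly independent, and $\tilde\psi$ can be found in their span. Define the weights
$$\psi_i=\psi(i/\kappa),\qquad\alpha_i=\kappa(\psi_i-\psi_{i-1}),\qquad\gamma_i=\alpha_{i-1}-\alpha_i,$$
and define $\tilde\psi_i,\tilde\alpha_i,\tilde\gamma_i$ in the same way. For each complete block $j\ge1$, with sums over $1\le i\le\kappa$, put
$$\hat\pi_j=\frac12\vee\frac1\kappa\sum\chi'(\Delta_{j\kappa+i}X),\qquad Z_j=\frac1{\hat\pi_j}\sum\alpha_i\zeta_{j\kappa+i},\qquad\tilde Z_j=\frac1{\hat\pi_j}\sum\tilde\alpha_i\zeta_{j\kappa+i},$$
$$B_j(f)=\sum\gamma_iT_{j\kappa+i}(f),\qquad R_j(f)=Z_j-B_j(f),\qquad I_j=\sum\tilde\gamma_iU_{j\kappa+i}.$$
The factor $1/\hat\pi_j$ restores the diffusive movement that is clipped together with the jumps. The residual $R_j(g)$ is then mostly noise, and (5.2) makes it almost uncorrelated with the instrument $I_j$.

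Block $0$ fixes the origin. We define $Z_0$, $B_0(f)$ and $R_0(f)$ by the same formulas, replacing $\psi$ by a smooth function $\psi^*$ with $\psi^*(s)=s$ for $s\le1/2$ and $\psi^*(s)=0$ for $s\ge3/4$.

We sort the blocks $j\ge1$ according to $u_j=\hat U_{j\kappa}$. Put
$$\ell=\tau^{1/3},\qquad N=\lfloor\ell/(\tau\ln n)\rfloor,\qquad\mathcal C_l=[l\ell,(l+1)\ell).$$
Let $\mathcal J_l$ consist of the first $N$ blocks with $u_j\in\mathcal C_l$, or of all of them if there are fewer. For block statistics $a_j$ and a closed interval $\mathcal S$, write
$$\langle a\rangle_{\mathcal S}=\frac\ell{N\tau}\sum_{l:\,\mathcal C_l\subset\mathcal S}\ \sum_{j\in\mathcal J_l}a_j.$$
Let $\hat g\in\mathcal G$ minimize, to within $\delta$, the contrast
$$\Gamma(f)=|R_0(f)|+\max_{\mathcal S\subset f^{-1}(K^d)}\big|\langle I\,R(f)\rangle_{\mathcal S}\big|.\tag{5.3}$$
The contrasts (4.1) and (5.3) are upper semicontinuous for $C^1$ convergence on compact sets. The near-minimizers can therefore be chosen measurably from countable dense subsets.

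### 5.2 Estimating the diffusion function

Fix a smooth compactly supported function $\Theta$ that equals $-2\ln(-u)$ on $[-e^{-1/(2A^2)},-e^{-2A-A^2/2}]$. Then $\Theta(m(y))=\sigma^2(y)+\xi$. With $\bar\zeta_j$ the average of the $\zeta_i$ in block $j$, define
$$F_j=\frac1\kappa\sum_iT_{j\kappa+i}(\Theta)-\frac1{\tau\hat\pi_j^2}\sum_i(\zeta_{j\kappa+i}-\bar\zeta_j)^2.$$
The statistic $F_j$ estimates $\xi$ minus the variance of the noise that survives the threshold. That variance can in turn be estimated from the residuals, since the noise moves the path but not the volatility. With $\hat{\mathcal S}=\hat g^{-1}(K)$ and $0/0=0$, put
$$\hat\xi=\frac{\langle\tau F+\tilde Z\,R(\hat g)\rangle_{\hat{\mathcal S}}}{\langle\tau\rangle_{\hat{\mathcal S}}},\qquad\hat\sigma_n^2(x)=A^{-2}\vee\big(\Theta(\hat g^{-1}(x))-\hat\xi\big).\tag{5.4}$$

**Theorem 5.1** *Let $0<r\le2$ and $k\ge18/r$. For some constant $C$, the estimator (5.4) attains the rate $n^{-(4-r)/8}(\ln n)^C$ on $\mathcal P^+$.*

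**Corollary 5.2** *Let $A$ be large enough, depending on $k$, $K$ and $d$.*

1. *If $0<r<2$ and $k\ge\max\{3,1/r\}$, the minimax exponent of $\mathcal P^{\rm sym}$ is $(2-r)/4$.*
2. *If $0<r\le2$ and $k\ge18/r$, the minimax exponent of $\mathcal P^+$ is $(4-r)/8$.*

**Remark 5.3** The table compares these exponents with those for a constant volatility.

| $r$ | $1/2$ | $1$ | $4/3$ | $3/2$ | $\to2$ |
|---|---|---|---|---|---|
| Constant $\sigma$ (Jacod and Reiss, 2014) | $1/2$ | $1/2$ | $1/3$ | $1/4$ | $0$ |
| Smooth $\sigma$, symmetric noise | $3/8$ | $1/4$ | $1/6$ | $1/8$ | $0$ |
| Smooth $\sigma$ with level effect | $7/16$ | $3/8$ | $1/3$ | $5/16$ | $1/4$ |

## 6 Conclusions

When jumps affect a proxy but not the state variable, small jumps limit the estimation of the volatility function by hiding its argument. For smooth volatility and symmetric noise, thresholding followed by smoothing has the best possible exponent. Under a level effect the volatility itself locates the state variable, and the optimal exponent improves by exactly $r/8$.

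Our bounds leave logarithmic factors undetermined, and the estimators use the constants of the class. We have not tried to minimize the smoothness requirement $k\ge18/r$. The lower bounds concern model (1.1). They say nothing about the model in which the volatility depends on the observed process $X$.

## A Mathematical appendix

Constants $c,C>0$ may change from line to line. They depend neither on $n$ nor on the model within its class. Let $G$ solve $G'=\sigma\circ G$ with $G(0)=0$. It is a diffeomorphism of $\mathbb R$, with $A^{-1}\le G'\le A$ and with $G''$ and $G'''$ bounded.

**Proof of Theorem 3.1.** *Lower bound in a translation family.*

We may assume $|\theta|\le\rho_{n,a}$. In this proof only, put
$$\tau=n^{-r/(2a+4)},\qquad\Lambda=c_0n^{r/2}/2,\qquad p=\lceil n^{r/2}\tau\rceil.$$
Then
$$p/\Lambda\le C\tau,\qquad\theta^2\le\tau,\qquad n/p\le\rho_{n,a}^{-2}=n\tau^{a+1}.\tag{A.1}$$
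By Itô's formula, the state variable with parameter $\theta$ is $Y^\theta=\theta+G(w_\theta+W)$, where $w_\theta=G^{-1}(-\theta)$.

*First step: the first $p$ small jumps absorb the translation.* Let $f(z)=2\sin^2(\pi z)I_{[1,2]}(z)$. By condition 2 we can write $J=J'+J''$ with independent Lévy processes, where $J'$ is compound Poisson with intensity $\Lambda$ and jump density $\sqrt nf(\sqrt nz)$. Let $N_t$ count the jumps of $J'$, defined for all $t\ge0$, and let $T_p$ be the time of the $p$-th jump.

Subtract $\theta/p$ from each of the first $p$ jumps of $J'$. Since $\|(\sqrt f)'\|_{L^2}=\pi$, the squared Hellinger distance for one jump is at most $\pi^2n\theta^2/p^2$. The law of the noise therefore changes in total variation by at most $\pi|\theta|\sqrt{n/p}\le\pi|\theta|/\rho_{n,a}$.

Adding the modified noise to $Y^\theta$ gives
$$X^\sharp_t=G(w_\theta+W_t)+s_t+J_t,\qquad s_t=\theta\Big(1-\frac{N_t\wedge p}p\Big).$$
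It remains to compare the samples of $X^\sharp$ and of $G(W)+J$.

*Second step: the conditional divergence.* Condition on $(J',J'')$, so that $s_i:=s_{i/n}$ is deterministic. Subtract $J$ from both samples and apply $G^{-1}$. The second sample becomes $(W_{i/n})$. The first becomes
$$V_i=w_i+\varphi(w_i,s_i),\qquad w_i=w_\theta+W_{i/n},\qquad\varphi(w,s)=G^{-1}(G(w)+s)-w,$$
with $V_0=0$. We have $|\partial_s\varphi|\le A$ and
$$1+\partial_w\varphi=\frac{\sigma(G(w))}{\sigma(G(w)+s)}\in[A^{-2},A^2],\qquad|\partial_w\varphi|\le C|s|(|w|+|s|)^a.$$

Put $z_i=w_i-w_{i-1}$ and $e_i=\varphi(w_i,s_i)-\varphi(w_{i-1},s_{i-1})$, so that $V_i-V_{i-1}=z_i+e_i$. By the change of variables formula, the Kullback–Leibler divergence of the law of $(V_i)$ from that of $(W_{i/n})$ is
$$\mathcal K=\sum_{i=1}^nE\Big[\frac n2e_i^2+nz_ie_i-\ln\big(1+\partial_w\varphi(w_i,s_i)\big)\Big].$$
Gaussian integration by parts gives $nE[z_ie_i]=E\,\partial_w\varphi(w_i,s_i)$. Also, $x-\ln(1+x)\le Cx^2$ when $1+x\ge A^{-2}$. Splitting $e_i$ into the change in $w$ and the change in $s$, we obtain
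$$\mathcal K\le C\sum_{i=1}^ns_i^2(i/n+\theta^2)^a+Cn\sum_{i=1}^n(s_i-s_{i-1})^2.\tag{A.2}$$

*Third step: averaging over the noise.* Since $s_i=0$ for $i/n\ge T_p$, the first sum in (A.2) is at most $n\theta^2T_p(T_p+\theta^2)^a$. The variable $T_p$ is a sum of $p$ exponential variables of mean $1/\Lambda$. By (A.1), the expectation of this bound is at most $Cn\theta^2\tau^{a+1}$.

The second sum is at most
$$(\theta/p)^2\sum_i\big(N_{i/n}-N_{(i-1)/n}\big)^2I_{\{T_p>(i-1)/n\}}.$$
By independence of the increments, and because $\Lambda\le Cn$, its expectation is at most
$$(\theta/p)^2\big(\Lambda/n+\Lambda^2/n^2\big)(np/\Lambda+1)\le C\theta^2/p.$$
Hence $E\mathcal K\le C\theta^2/\rho_{n,a}^2$. Pinsker's and Jensen's inequalities, together with the first step, prove (3.1).

*Fourth step: many hypotheses.* Take $\theta_l=lh\rho_{n,a}$ for $0\le l<M$, with $Mh\le1$. For large $n$ the values $\sigma_{\theta_l}(x)$ are $2c\rho_{n,a}$-separated, where $c=h|\sigma'(x)|/4$. The events $\{|\hat\sigma_n(x)-\sigma_{\theta_l}(x)|<c\rho_{n,a}\}$ are then disjoint, so one of them has $P^n_0$-probability at most $1/M$. By (3.1), its probability under the corresponding $P^n_{\theta_l}$ is at most $1/M+CMh$. Choosing first $M$ and then $h$ gives (3.2). •

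**Preliminaries for the upper bounds.** The process $(\mu-\frac12\sigma\sigma'(Y))/\sigma(Y)$ is bounded. Girsanov's theorem thus gives an equivalent measure $Q$ under which $Y$ has drift $\frac12\sigma\sigma'(Y)$. The densities in both directions have bounded second moments, so for every event $E$,
$$P(E)\le CQ(E)^{1/2},\qquad Q(E)\le CP(E)^{1/2}.\tag{A.3}$$

The change of measure preserves the characteristics of $J$, and $J$ is independent of the new Brownian motion (Jacod and Shiryaev, 2003, Theorems III.3.24 and II.4.15). We denote that Brownian motion again by $W$, so that $Y=G(W)$. In particular $Q(\mathcal V)\ge c$, and hence $P(\mathcal V)\ge c$. By (A.3) it suffices to prove the upper bounds under $Q$. From now on $W_i,Y_i,\mathcal F_i$ refer to time $t_i$, and $n$ is large.

Put $\varepsilon=\delta^{1-r/2}$ and $\rho=\kappa^{-1/2}$. We use repeatedly that
$$\rho\asymp\sqrt{\varepsilon\tau}\asymp n^{-(4-r)/8},\qquad\sqrt\delta=\rho\sqrt\tau\asymp\tau\sqrt\varepsilon,\qquad\rho\le\delta^{1/4}\le\sqrt\tau.\tag{A.4}$$

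We write $Z=\tilde O(x)$ if $\|Z\|_{L^p(Q)}\le(p\ln n)^Cx$ for all $p\ge2$, uniformly over the class and over any indices. The following rules apply.

- Orders add under sums and multiply under products. They are preserved by conditional expectation.
- A maximum of at most $n^C$ variables of order $\tilde O(x)$ is $\tilde O(x)$. To see this, use $p\vee\ln n$ in place of $p$.
- If $Z=\tilde O(x)$, then $Q(|Z|>x(\ln n)^{C'})\le1/n$ for some $C'$, by Markov's inequality with $p=\ln n$.
- A sum of $h\le n$ martingale differences of order $\tilde O(x)$ is $\tilde O(x\sqrt h)$. If their conditional variances are $\tilde O(y^2)$, the sum is also $\tilde O(y\sqrt h+x)$.

The last rule follows from the inequality of Hitczenko (1990) for martingale differences $d_i$ and $p\ge2$:
$$\Big\|\sum d_i\Big\|_p\le Cp\Big(\Big\|\Big(\sum E[d_i^2|\mathcal F_{i-1}]\Big)^{1/2}\Big\|_p+\big\|\max_i|d_i|\big\|_p\Big).$$

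We also use the Landau–Kolmogorov inequality (DeVore and Lorentz, 1993, Chapter 2). If $f$ and $f^{(k)}$ are bounded by $C$ on an interval of length at least $c$, then in the supremum norm on that interval
$$\|f^{(a)}\|\le C'\|f\|^{1-a/k},\qquad1\le a<k.\tag{A.5}$$

**Lemma A.1** *Let $\mathcal V_n$ be the event that $Y$ spends time at least $|\mathcal S|/\sqrt{\ln n}$ in every interval $\mathcal S\subset K^d$. Then $Q(\mathcal V\setminus\mathcal V_n)\to0$, uniformly under Assumption 2.1.*

**Proof.** The local time $L_1(\cdot)$ of $W$ is almost surely continuous, and it is positive on $(\min W,\max W)$. Positivity follows from the first Ray–Knight theorem at the hitting times of rational levels (Revuz and Yor, 2001, Chapters VI and XI). Hence the infimum $L_*$ of $L_1$ over $[\min W+d/A,\max W-d/A]$ is almost surely positive, and its law does not depend on the model. On $\mathcal V$ this interval contains $G^{-1}(K^d)$. The time spent by $Y$ in $\mathcal S$ is therefore at least $L_*|\mathcal S|/A$. •

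**Lemma A.2** *Under Assumption 2.1 there are deterministic functions $\beta,\lambda,\pi,h_1,h_2,h_3$, depending on $n$, such that*
$$\zeta_i=\Delta_iY+\beta(W_{i-1})+\lambda(W_{i-1})\Delta_iW+M_i,$$
$$U_i=m(Y_{i-1})+\eta_i+\tilde O(\sqrt\delta),\qquad E[\chi'(\Delta_iX)|\mathcal F_{i-1}]=\pi(W_{i-1}).$$
*Here $M_i=\tilde O(\sqrt\delta)$ and $\eta_i\in[-2,2]$ are martingale differences, conditionally uncorrelated with $\Delta_iW$. The conditional expectations of $M_i^2$, $M_i\eta_i$ and $\eta_i^2$ are $\delta h_1(W_{i-1})$, $h_2(W_{i-1})$ and $h_3(W_{i-1})$. Uniformly on $\mathbb R$:*

1. *$\beta',\beta''=\tilde O(\varepsilon\sqrt\delta)$;*
2. *$\lambda,\ \lambda',\ 1-\pi,\ \pi',\ h_1,\ h_1'=\tilde O(\varepsilon)$;*
3. *$h_2,h_2'=\tilde O(\sqrt{\varepsilon\delta})$ and $h_3,h_3'=O(1)$;*
4. *$\pi\to1$ and $\lambda=(\pi-1)G'+O(\sqrt\delta)$.*

*Moreover $E[(\zeta_i-\Delta_iY)^2|\mathcal F_{i-1}]=\tilde O(\varepsilon\delta)$. If $J$ is symmetric, then $\beta=O(\varepsilon\delta)$.*

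**Proof.** Write $\Delta W$ and $\Xi$ for the increments of $W$ and $J$ over one step. By the Cauchy–Schwarz inequality and Assumption 2.1, $\int_{v<|z|\le1}|z|\,\nu(dz)\le Av^{-r/2}$. Separating the jumps larger than $v$ gives
$$E(\Xi^2\wedge v^2)\le\delta\Big(\varsigma^2+\int(z^2\wedge v^2)\nu(dz)\Big)+\delta^2\big(A+Av^{-r/2}\big)^2\le C\delta v^{2-r}.$$
In particular $Q(|\Xi|>v/2)\le C\varepsilon(\ln n)^{-r}$.

Let $\mathcal B=\{|\Xi|>v/2\}\cup\{A|\Delta W|>v/2\}$. By independence and the Gaussian tail bound, for each fixed $a$,
$$E\big[(1+(\Delta W)^2/\delta)^aI_{\mathcal B}\big]\le C_a\varepsilon(\ln n)^{-r}.\tag{A.6}$$

For $w\in\mathbb R$ put $\Upsilon=G(w+\Delta W)-G(w)$ and $e=\chi(\Upsilon+\Xi)-\Upsilon$. Then
$$|e|\le(|\Xi|\wedge4v)+|\Upsilon|I_{\{|\Upsilon|>v\}},$$
so $e=\tilde O(\sqrt\delta)$ and $Ee^2=\tilde O(\varepsilon\delta)$. With $\chi'$ and $\chi''$ evaluated at $\Upsilon+\Xi$,
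$$\partial_we=(\chi'-1)\partial_w\Upsilon,\qquad\partial_w^2e=\chi''\cdot(\partial_w\Upsilon)^2+(\chi'-1)\partial_w^2\Upsilon.$$
Both $\chi'-1$ and $\chi''$ vanish outside $\mathcal B$, and $|\chi''|\le C/\sqrt\delta$. So both derivatives are bounded by $C\sqrt\delta\,(1+(\Delta W)^2/\delta)I_{\mathcal B}$.

Define
$$\beta=Ee,\qquad\lambda=E[e\,\Delta W]/\delta,\qquad\pi=E\chi'(\Upsilon+\Xi),\qquad M=e-\beta-\lambda\Delta W.$$
Gaussian integration by parts gives $\lambda=E[(\chi'-1)G'(w+\Delta W)]$. Differentiation under the expectation and (A.6) now give the claims in items 1, 2 and 4 on $\beta,\lambda,\pi$.

The variable $M$ is the image of $e$ under an orthogonal projection that does not depend on $w$. Hence $\|M\|_2$ and $\|\partial_wM\|_2$ are $\tilde O(\sqrt{\varepsilon\delta})$.

Next, $D_iY=G'(W_{i-1})D_iW+\tilde O(\delta)$. Put
$$\eta=-\cos\big((G'(w)DW+DJ)/\sqrt\delta\big)-m(G(w)).$$
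This variable is centered by (5.1). It is independent of $\Delta W$, because $(DW,DJ)$ is. Also $\|\partial_w\eta\|_2\le C$. The Cauchy–Schwarz inequality gives the bounds on $h_1,h_2,h_3$ and their derivatives. We obtain $M_i$ and $\eta_i$ by taking $w=W_{i-1}$.

Finally, let $J$ be symmetric. Then $e_0(x)=E\chi(x+\Xi)-x$ is odd. Its derivative is bounded by $1$ everywhere and by $C\varepsilon$ on $[-v/2,v/2]$. Since $|\Upsilon-G'(w)\Delta W|\le C(\Delta W)^2$,
$$\beta(w)=E\big[e_0(\Upsilon)-e_0(G'(w)\Delta W)\big]=O(\varepsilon\delta).\qquad\bullet$$

**Proof of Theorem 4.1.** *Rate of $\tilde\sigma_n$, symmetric noise.*

Summing the first decomposition in Lemma A.2 gives $\max_i|\hat Y_i-Y_i|=\tilde O(\sqrt\varepsilon)$. The variable $\zeta_i^2/\delta-\sigma^2(Y_{i-1})$ is $\tilde O(1)$, and by the same lemma its conditional mean is $\tilde O(\sqrt\varepsilon)$. The event $\{i\in\mathcal I_l\}$ belongs to $\mathcal F_{i-1}$. Hence the contrast (4.1) at $f=\sigma$ is $\tilde O(\sqrt\varepsilon+N_0^{-1/2})=\tilde O(\sqrt\varepsilon)$. The same then holds at $f=\tilde\sigma_n$.

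Since $\ell_0\ge\varepsilon^{1/4}$, with probability tending to one we have $|\hat Y_{i-1}-Y_t|<\ell_0/3$ for all $i$ and all $t\in[t_{i-1},t_i]$. On $\mathcal V_n$, the process $Y$ spends time at least $\ell_0/(3\sqrt{\ln n})$ in the middle third of each cell. On these two events every $\mathcal I_l$ has $N_0$ elements.

By continuity, each cell then contains a point at which $\phi=\tilde\sigma_n^2-\sigma^2$ is bounded in absolute value by the sum of the two contrasts. In the supremum norm on $K^d$, (A.5) gives
$$\|\phi\|\le\tilde O(\sqrt\varepsilon)+2\ell_0\|\phi'\|\le\tilde O(\sqrt\varepsilon)+C\ell_0\|\phi\|^{1-1/k}.$$
Therefore $\|\phi\|\le\tilde O(\sqrt\varepsilon)+C\ell_0^k$. The assumption on $k$ gives $\ell_0^k\le\sqrt\varepsilon$. Lemma A.1 and (A.3) complete the proof. •

Theorem 5.1 requires two further lemmas, in which the model belongs to $\mathcal P^+$. Put $u_0=m(0)$. By Lemma A.2,
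$$\hat U_i-m(Y_i)=\tilde O(\delta^{1/4})\quad(i\ge\kappa_0),\qquad\sup_{j\tau\le t\le(j+1)\tau}|m(Y_t)-u_j|=\tilde O(\sqrt\tau)\quad(j\ge0).\tag{A.7}$$

For the weights of the blocks $j\ge1$ and any sequence $(z_i)$, summation by parts gives
$$\sum\alpha_i=0,\qquad\sum\alpha_iz_{i-1}=-\kappa\sum\psi_i(z_i-z_{i-1}),\qquad\sum\alpha_i(z_i-z_{i-1})=\sum\gamma_iz_{i-1}.\tag{A.8}$$
Also $\sum\gamma_i=0$.

In block $0$ the first two identities in (A.8) still hold, and the third holds when $z_0=0$. There $\sum\gamma_i=1$, and $\gamma_i=0$ for $i\le\kappa/2$. So only the averages $\hat U_i$ with $i\ge\kappa_0$ are ever used.

Let $E_j$ denote conditional expectation given $\mathcal F_{j\kappa}$, and let $\mathbf 1_j$ be the indicator of $\{u_j\in m(K^d)\}$. Define
$$\omega=(m'\sigma)^2\circ g,\qquad\tilde\omega=(m'\sigma^2)\circ g.$$
These functions and their first derivatives are bounded, and $\omega\ge c$ on $m(K^d)$.

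**Lemma A.3** *We have $R_0(g)=\tilde O(\rho)$. For $j\ge1$:*

1. *If $a_j$ is $I_jR_j(g)$ or $\tau(F_j-\xi)+\tilde Z_jR_j(g)$, then $\mathbf 1_ja_j=\tilde O(\rho\sqrt\tau)$ and $\mathbf 1_jE_ja_j=\tilde O(\rho\tau)$.*
2. *If $a_j$ is $I_jB_j(\mathrm{id})-\tau\omega(u_j)$ or $\tilde Z_jB_j(\mathrm{id})-\tau\tilde\omega(u_j)$, then $\mathbf 1_ja_j=\tilde O(\tau)$ and $\mathbf 1_jE_ja_j=\tilde O(\tau^{3/2})$.*

**Proof.** Fix a block and number its steps $1,\dots,\kappa$. Let $w$ and $y=G(w)$ be the values of $W$ and $Y$ at its start, and let $\pi_0=\pi(w)\ge1/2$. Define
$$H^W=\sum\alpha_i\Delta_iW,\qquad H^\beta=\kappa\beta'(w)\sum\psi_i\Delta_iW,\qquad H^M=\sum\alpha_iM_i,\qquad H^\eta=\sum\gamma_i\eta_i.$$
A tilde denotes the same sum with the weights of $\tilde\psi$. By Lemma A.2 and (A.4), $\kappa\beta'=\tilde O(\sqrt\varepsilon)$. So $H^W=\tilde O(\sqrt\tau)$, and the other three sums are $\tilde O(\rho)$.

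*First step: the increments.* For $\Phi=G$ or $\Phi=m\circ G$, Taylor's formula and the martingale rule give
$$\sum\alpha_i\Delta_i\Phi(W)=\Phi'(w)H^W+\tilde O(\tau).\tag{A.9}$$
By (A.8) and the bound on $\beta''$,
$$\sum\alpha_i\beta(W_{i-1})=-H^\beta+\tilde O(\kappa\varepsilon\sqrt\delta\,\tau)=-H^\beta+\tilde O(\sqrt\delta).$$
By items 2 and 4 of Lemma A.2 and (A.9),
$$\sum\alpha_i\lambda(W_{i-1})\Delta_iW=\lambda(w)H^W+\tilde O(\varepsilon\tau)=(\pi_0-1)\sum\alpha_i\Delta_iY+\tilde O(\sqrt\delta).$$
Finally, $\hat\pi_j-\pi_0=\tilde O(\varepsilon\sqrt\tau+\kappa^{-1/2})=\tilde O(\rho)$. Since $\sum\alpha_i\zeta_i=\tilde O(\sqrt\tau)$ and $\rho\sqrt\tau=\sqrt\delta$, we conclude that
$$Z_j=\sum\alpha_i\Delta_iY+(H^M-H^\beta)/\pi_0+\tilde O(\sqrt\delta).\tag{A.10}$$
The same holds for $\tilde Z_j$ with tildes.

*Second step: the levels.* For $f\in\{g,\mathrm{id},\Theta\}$, Taylor's formula and (A.7) give
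$$T_i(f)=f(m(Y_{i-1}))+f'(\hat U_{i-1})\eta_i+\tilde O(\sqrt\delta).\tag{A.11}$$
Replacing $f'(\hat U_{i-1})$ by $f'(m(y))$ in $B_j(f)$ costs a martingale sum of order $\tilde O(\rho\sqrt\tau)=\tilde O(\sqrt\delta)$.

Suppose that $\mathbf 1_j=1$ and $g(m(Y_{i-1}))\neq Y_{i-1}$. Then $Y_{i-1}\notin K^{2d}$, so $|m(Y_{i-1})-u_j|\ge c$ by Assumption 2.2. The indicator of this event is at most $(|m(Y_{i-1})-u_j|/c)^{\lceil4/r\rceil}=\tilde O(\sqrt\delta)$. Hence
$$\mathbf 1_j\big(g(m(Y_{i-1}))-Y_{i-1}\big)=\tilde O(\sqrt\delta).\tag{A.12}$$

Combining (A.8)–(A.12), we obtain
$$\begin{aligned}
\mathbf 1_jR_j(g)&=\mathbf 1_j\big[(H^M-H^\beta)/\pi_0-g'(m(y))H^\eta\big]+\tilde O(\sqrt\delta),\\
B_j(\mathrm{id})&=(m'\sigma)(y)H^W+H^\eta+\tilde O(\tau),\\
I_j&=(m'\sigma)(y)\tilde H^W+\tilde H^\eta+\tilde O(\tau),\\
\tilde Z_j&=\sigma(y)\tilde H^W+(\tilde H^M-\tilde H^\beta)/\pi_0+\tilde O(\tau).
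\end{aligned}\tag{A.13}$$
The first line also holds for $j=0$, where $y=0$ and $\mathbf 1_0=1$. This proves $R_0(g)=\tilde O(\rho)$.

*Third step: the covariances.* We compute $E_j[\tilde H^aH^b]$ for $a,b\in\{W,\beta,M,\eta\}$. If one index is in $\{W,\beta\}$ and the other in $\{M,\eta\}$, it is zero by Lemma A.2.

In the other cases it is a weighted sum of one-step covariances. We replace $h_l(W_{i-1})$ by $h_l(w)$, and we replace the sum of products of weights by an integral, using
$$\alpha_i=\psi'(i/\kappa)+O(1/\kappa),\qquad\kappa\gamma_i=-\psi''(i/\kappa)+O(1/\kappa).$$
By the bounds on $h_l'$, and since $1/\kappa\le\sqrt\tau$, the error is $\tilde O(\sqrt\tau)$ times the product of the orders of $\tilde H^a$ and $H^b$.

The integrals for $(\beta,\beta)$ and $(\eta,\eta)$ vanish by (5.2). Those for $(W,\beta)$, $(\beta,W)$, $(M,\eta)$ and $(\eta,M)$ vanish by symmetry about $1/2$. Thus
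$$E_j[\tilde H^WH^W]=\tau+\tilde O(\tau^{3/2}),\qquad E_j[\tilde H^MH^M]=\tau h_1(w)+\tilde O(\rho\tau),$$
and all the other covariances are $\tilde O(\rho\tau)$. Substituting in (A.13), we find on $\{\mathbf 1_j=1\}$ that
$$E_j[I_jR_j(g)]=\tilde O(\rho\tau),\qquad E_j[\tilde Z_jR_j(g)]=\tau h_1(w)/\pi_0^2+\tilde O(\rho\tau),\tag{A.14}$$
$$E_j[I_jB_j(\mathrm{id})]=\tau(m'\sigma)^2(y)+\tilde O(\tau^{3/2}),\qquad E_j[\tilde Z_jB_j(\mathrm{id})]=\tau(m'\sigma^2)(y)+\tilde O(\tau^{3/2}).$$
On the same event $y=g(u_j)+\tilde O(\sqrt\tau)$, by (A.7) and (A.12). The orders of the products themselves are read from (A.13). This proves item 2 and the first case of item 1.

*Fourth step: the statistic $F_j$.* Put $\bar\sigma^2=\kappa^{-1}\sum\sigma^2(Y_{i-1})$. By (A.11),
$$\kappa^{-1}\sum T_i(\Theta)=\bar\sigma^2+\xi+\tilde O(\rho).$$
By Lemma A.2, and since $\varepsilon\sqrt\tau+\sqrt\delta\le C\rho$,
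$$\zeta_i-\beta(w)=z_i+\tilde O(\rho\sqrt\delta),\qquad z_i=\pi_0\sigma(Y_{i-1})\Delta_iW+M_i.$$
The $z_i$ are martingale differences of order $\tilde O(\sqrt\delta)$, with conditional variance $\delta(\pi_0^2\sigma^2(Y_{i-1})+h_1(W_{i-1}))$. Hence $\bar\zeta_j-\beta(w)=\tilde O(\rho\sqrt\delta)$, and
$$\tau^{-1}\sum(\zeta_i-\bar\zeta_j)^2=\pi_0^2\bar\sigma^2+h_1(w)+\tilde O(\rho).$$
It follows that $F_j-\xi=-h_1(w)/\pi_0^2+\tilde O(\rho)$. After multiplication by $\tau$, its main term cancels the one in (A.14). Since $\tau h_1=\tilde O(\varepsilon\tau)=\tilde O(\rho\sqrt\tau)$, the second case of item 1 follows. •

**Lemma A.4** *Let $\mathcal E$ be an interval containing $u_j$ and all the averages $\hat U_i$ used in $B_j$. For $f\in C^3$, put $\|f\|_*=\max_{1\le a\le3}\sup_{\mathcal E}|f^{(a)}|$. Then*
$$|B_0(f)-f(u_0)|\le\|f\|_*\,\tilde O(\sqrt\tau),\qquad|B_j(f)-f'(u_j)B_j(\mathrm{id})|\le\|f\|_*\,\tilde O(\tau)\quad(j\ge1),$$
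*where the variables denoted by $\tilde O$ do not depend on $f$.*

**Proof.** For $j\ge1$, expand $f$ to second order at $u_j$. The constant term contributes nothing, because $\sum\gamma_i=0$. The linear term contributes $f'(u_j)B_j(\mathrm{id})$. With the steps numbered within the block, the quadratic term contributes $f''(u_j)/2$ times
$$\sum\gamma_i\big[(\hat U_{i-1}-u_j)^2+2(\hat U_{i-1}-u_j)(U_i-\hat U_{i-1})\big].$$
This is $\tilde O(\tau)$, because $\hat U_{i-1}-u_j=\tilde O(\sqrt\tau)$ and $U_i-\hat U_{i-1}=\eta_i+\tilde O(\delta^{1/4})$. Since $|U_i|,|\hat U_i|\le1$, the Taylor remainder contributes at most $C\|f\|_*\max_i|\hat U_{i-1}-u_j|^2$.

For $j=0$, expand to first order. The constant term gives $f(u_0)$. The linear term gives $f'(u_0)\sum\gamma_i(U_i-u_0)=f'(u_0)\tilde O(\sqrt\tau)$. The remainder contributes at most $C\|f\|_*\max_{i>\kappa/2}|\hat U_{i-1}-u_0|$. •

**Proof of Theorem 5.1.** *Rate of $\hat\sigma_n$ under the level effect.*

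*First step: sums over blocks.* The event $\{j\in\mathcal J_l\}$ belongs to $\mathcal F_{j\kappa}$. There are at most $1/\tau$ blocks, and $\ell/(N\tau)\le C\ln n$. Only polynomially many different sums $\langle\cdot\rangle_{\mathcal S}$ occur. Splitting each $a_j$ in Lemma A.3 into its conditional mean and a martingale difference gives
$$\max_{\mathcal S\subset m(K^d)}\Big(|\langle I\,R(g)\rangle_{\mathcal S}|+|\langle\tau(F-\xi)+\tilde Z\,R(g)\rangle_{\mathcal S}|\Big)=\tilde O(\rho).\tag{A.15}$$
Each cell has at most $N$ selected blocks. So for the variables $a_j$ in item 2 of that lemma,
$$\max_{\mathcal C_l\subset m(K^d)}\Big|\frac\ell{N\tau}\sum_{j\in\mathcal J_l}a_j\Big|=\tilde O\big(\ell\sqrt\tau+\ell N^{-1/2}\big)=\tilde O(\ell^2).\tag{A.16}$$

From now on $L$ denotes a power of $\ln n$, which may grow from line to line. We work on $\mathcal V_n$, intersected with the event on which the following are at most $L$ times their orders:

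- the variables in (A.7), (A.15), (A.16) and Lemma A.4;
- the variables $I_j$, $\tilde Z_j$ and $B_j(\mathrm{id})$ for $j\ge1$, each of order $\sqrt\tau$.

The part of $\mathcal V$ that is excluded has probability tending to zero, uniformly over the class. The rest of the argument is deterministic.

*Second step: Riemann sums.* We have $L\sqrt\tau<\ell/3$. Hence $u_j\in\mathcal C_l$ whenever $m(Y)$ enters the middle third of $\mathcal C_l$ during block $j$. If $\mathcal C_l\subset m(K^d)$, the definition of $\mathcal V_n$ shows that this happens for at least $c\ell/(\tau\sqrt{\ln n})-3\ge N$ complete blocks $j\ge1$. Thus $|\mathcal J_l|=N$ for all these cells.

On such a cell, apply Lemma A.4, replace $f'(u_j)$ by $f'(l\ell)$, and use (A.16). The contribution of the cell to $\langle I\,B(f)\rangle$ is then $\int_{\mathcal C_l}f'\omega$, up to an error $L\ell^2\|f\|_*$. The same holds with $\tilde Z$ and $\tilde\omega$. Summing over cells, for every $f\in C^3$ and every closed interval $\mathcal S\subset m(K^d)$,
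$$\Big|\langle I\,B(f)\rangle_{\mathcal S}-\int_{\mathcal S}f'\omega\Big|+\Big|\langle\tilde Z\,B(f)\rangle_{\mathcal S}-\int_{\mathcal S}f'\tilde\omega\Big|\le L\ell\|f\|_*.\tag{A.17}$$
Here $\|f\|_*$ may be taken over any interval containing the $\ell$-neighborhood of $\mathcal S$.

*Third step: the error of $\hat g$.* Since $g^{-1}(K^d)=m(K^d)$, Lemma A.3 and (A.15) give $\Gamma(g)=\tilde O(\rho)$. Excluding one more event of probability at most $1/n$, we have $\Gamma(g)\le L\rho$, and hence $\Gamma(\hat g)\le L\rho$.

Put $f=\hat g-g$, so that $B_j(f)=R_j(g)-R_j(\hat g)$. Then $|B_0(f)|\le L\rho$. The derivatives of $f$ are bounded, so Lemma A.4 gives $|\hat g(u_0)|=|f(u_0)|\le L\sqrt\tau\to0$. Therefore the interval
$$\mathcal D=g^{-1}(K^d)\cap\hat g^{-1}(K^d)$$
contains $[u_0-c,u_0+c]$, and its length is at most $C$. Let $\mathcal E$ be its $\ell$-neighborhood, and take $\|f\|_*$ and the supremum norm $\|f\|$ over $\mathcal E$.

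Every closed interval $\mathcal S\subset\mathcal D$ enters both $\Gamma(g)$ and $\Gamma(\hat g)$. Hence (A.17) and Lemma A.4 give
$$|f(u_0)|+\sup_{u\in\mathcal D}\Big|\int_{u_0}^uf'\omega\Big|\le L(\rho+\ell\|f\|_*).$$
The function $1/\omega$ and its derivative are bounded on $\mathcal D$. Integration by parts therefore gives the same bound for $\sup_{\mathcal D}|f|$, and passing from $\mathcal D$ to $\mathcal E$ costs at most $\ell\|f\|_*$. By (A.5),
$$\|f\|\le L\big(\rho+\ell\|f\|^{1-3/k}\big),$$
so $\|f\|\le L(\rho+\ell^{k/3})$.

Since $k\ge18/r$, we have $\ell^{k/3}=\tau^{k/9}\le C\sqrt\delta\le C\rho$. Young's inequality also gives $\ell\|f\|^{1-3/k}\le\ell^{k/3}+\|f\|$. We conclude that
$$\|f\|+\ell\|f\|_*\le L\rho.\tag{A.18}$$

At each endpoint of $\mathcal D$, one of $g$ and $\hat g$ equals the corresponding endpoint of $K^d$. As $\|f\|<d$, the interval $\mathcal D$ contains both $m(K)$ and $\hat{\mathcal S}$. For $x\in K$ it follows that
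$$|\hat g^{-1}(x)-m(x)|\le C_0|x-\hat g(m(x))|=C_0|f(m(x))|\le L\rho.\tag{A.19}$$

*Fourth step: the error of $\hat\xi$.* Every cell contained in $\hat{\mathcal S}$ has $N$ selected blocks, so $\langle\tau\rangle_{\hat{\mathcal S}}\ge|\hat{\mathcal S}|-2\ell\ge c$. Moreover,
$$(\hat\xi-\xi)\langle\tau\rangle_{\hat{\mathcal S}}=\langle\tau(F-\xi)+\tilde Z\,R(g)\rangle_{\hat{\mathcal S}}-\langle\tilde Z\,B(f)\rangle_{\hat{\mathcal S}}.$$
The first term is at most $L\rho$ in absolute value, by (A.15). For the second, integration by parts gives $|\int_{\hat{\mathcal S}}f'\tilde\omega|\le C\|f\|$, so (A.17) and (A.18) bound it by $L\rho$ as well. Thus $|\hat\xi-\xi|\le L\rho$.

Finally, $\sigma^2=\Theta\circ m-\xi\ge A^{-2}$ and $\Theta$ is Lipschitz. With (A.19) this gives $\sup_K|\hat\sigma_n-\sigma|\le L\rho$. The theorem follows from (A.3) and (A.4). •

**Proof of Corollary 5.2.** *The minimax exponents.*

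Theorems 4.1 and 5.1 show that the exponents are at least the stated values.

For the converse, let $J$ be the symmetric compound Poisson process with Lévy density $n^{(1+r)/2}/8$ on $\{n^{-1/2}\le|z|\le2n^{-1/2}\}$. It has $b=\varsigma=0$ and $\int|z|^r\nu(dz)\le1$. So it satisfies both item 3 of Assumption 2.1 and condition 2 of Theorem 3.1.

For item 2, take $\sigma(y)=2+\tanh y$ and $a=0$. If $A$ is large, the models with $|\theta|\le d$ belong to $\mathcal P^+$.

For item 1, take $\sigma(y)=2+\operatorname{sign}(y)e^{-1/y^2}$ and an arbitrary integer $a\ge0$. If $A$ is large, all the translated models belong to $\mathcal P^{\rm sym}$.

In both cases apply (3.2) at a point $x\in K\setminus\{0\}$, with $\eta$ smaller than half the uniform lower bound on $P(\mathcal V)$. This shows that no rate $o(\rho_{n,a})$ is attainable. Taking $a=0$ proves item 2, and letting $a\to\infty$ proves item 1. •
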